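\documentclass{llncs}
\usepackage{amsmath,amssymb}

\newtheorem{pr}{Problem}
\newcommand{\inp}{\textsf{Input: }}
\newcommand{\ques}{\textsf{Question: }}
\newcommand{\para}{\textsf{Parameter: }}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\coNPpoly}{\mathsf{coNP/poly}}
\newcommand{\WK}{\mathsf{WK}[1]}
\newcommand{\tri}[3]{\langle #1,\,#2\mid #3\rangle}
\title{Stable marriage encodes every Boolean function with linearly many ties or free edges}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
A stable marriage instance with $k$ ties of length two, or with $k$ free edges (pairs that cannot block), can be solved by going through $2^k$ tractable cases. We ask how complicated the outcome can be as a function of these $k$ choices. For every Boolean function $f$ of $d$ variables we construct an instance with $O(2^d)$ agents and strict lists of length at most three, in which each literal is represented by just two optional men. If exactly the men of the true literals take part, then a fixed woman is matched in the stable matchings if and only if $f$ is true. The proof combines the Rural Hospitals Theorem with an integral form of Razborov's bound on submodular complexity measures.

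There are three consequences. First, $3d$ ties of length two or $3d$ free edges suffice to encode~$f$. Unless $\NP\subseteq\coNPpoly$, there is no polynomial kernel for maximum weakly stable matching in the total length of the ties, nor for strongly and super-stable matching in the number of free edges. This settles the kernel question of Cseh and Heeger for these parameters. Second, reproducing how a strict instance responds to the arrival and departure of $k$ given agents takes an instance of size $2^{\Theta(k)}$ in the worst case. Third, every Boolean function of $d$ variables has a catalytic comparator circuit with $4d$ literal inputs.
\end{abstract}

\section{Introduction}

An instance of the \emph{stable marriage problem}~\cite{GS62} is a bipartite graph of men and women in which each vertex ranks its neighbors. A matching is \emph{stable} if no two adjacent vertices would both gain by leaving it for each other. For strict rankings the problem is well understood. A stable matching always exists, it can be computed in linear time, and all stable matchings cover the same vertices~\cite{GS62,GS85}.

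Two modest changes to the model make it hard. If the rankings contain \emph{ties}, then stability comes in a weak, a strong and a super version~\cite{Irv94}, and a largest weakly stable matching is $\NP$-hard to find~\cite{MIIMM02}. If in addition some edges are \emph{free}, meaning that they may be used but never count as blocking, then the existence of a strongly or super-stable matching is $\NP$-complete, as Cseh and Heeger~\cite{CH20} showed. In both settings the difficulty comes from a set of local decisions: how each tie is broken, or which free edges are used. Once they are made, a tractable instance remains.

In this paper we study how much this remaining instance can compute from the decisions. There is a good reason to expect the answer to be ``very little''. When one agent joins a strict instance, at most one other agent changes between being matched and being unmatched. So an instance can pass a signal on, but it cannot duplicate it. Accordingly, the reduction in~\cite{CH20} spends a new free edge on every occurrence of a variable. One may thus hope that an instance with $k$ decisions, however large it is, has a description of size polynomial in~$k$, and that preprocessing can find one. We show that this is far from true. A constant number of decisions per variable is enough for \emph{every} Boolean function.

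\subsection{Literature review}

We begin with parameterized results on ties and free edges, and then turn to the work on circuits and on graph compression that our results relate to.

\paragraph{Few ties or free edges.}
Marx and Schlotter~\cite{MS10} showed that maximum weakly stable matching is fixed-parameter tractable in the total length of the ties. Other parameters, such as the solution size and structural parameters of the graph, were studied in~\cite{AGRSZ18,BHKN22}, and an algorithm that is single-exponential in the number of agents was found recently~\cite{MT26}. For strict lists, a largest stable matching with free edges (a \emph{socially stable} matching) is $\NP$-hard to find, but it can be computed by enumerating the subsets of the free edges~\cite{AIKMP13}. Cseh and Heeger~\cite{CH20} use the same enumeration for strong and super-stability. They close by asking for which parameters their problems have polynomial kernels. We are not aware of an earlier answer for the number of free edges or for the total length of the ties.

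\paragraph{Comparator networks.}
A comparator gate maps two bits $a,b$ to $a\vee b$ and $a\wedge b$, and each output can be used only once. Subramanian~\cite{Sub94}, Mayr and Subramanian~\cite{MS92} and Feder~\cite{Fed92} identified stable matchings with the fixed points of networks of such gates; see also~\cite{CFL14}. We use this correspondence in both directions. For networks without cycles, the hope expressed above is justified: G\'al and Robere~\cite{GR20} proved that a comparator circuit with $k$ input wires is equivalent to one with at most $\binom k2$ gates. By counting, most functions of $d$ variables therefore need $2^{\Omega(d)}$ input wires in an acyclic circuit.

\paragraph{Submodular measures and catalysts.}
Razborov~\cite{Raz92} proved, by averaging over random functions, that a submodular complexity measure is $O(d)$ on every function of $d$ variables. Potechin~\cite{Pot17} showed that a branching program can compute a huge number of copies of any function at cost $O(d)$ per copy. Robere and Zuiddam~\cite{RZ21} connected the two results by a duality theorem, and theirs is the work closest to our method. They describe amortized complexity by a linear program whose integral solutions are \emph{catalytic} circuits, which may borrow arbitrary functions as long as they return them. The linear bounds known to us from this line of work hold on average, when many copies or many functions are computed together. We need a linear bound for one copy of one function.

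\paragraph{Mimicking networks.}
Small graphs that imitate a large graph on $k$ terminals were introduced for flows by Hagerup et al.~\cite{HKNR98}. The size of a maximum matching after changes among $k$ terminals can be recovered from a randomized sketch of $\tilde O(k^2)$ bits~\cite{AKLT15}. We consider the corresponding question for stable matchings.

\subsection{Our contributions}

Our main result is proved in Section~\ref{se:strict}. For every $f\colon\{0,1\}^d\to\{0,1\}$ there is a strict instance that evaluates $f$ from the presence or absence of $4d$ men (Theorem~\ref{th:main}). Its size is linear in $d$ and in the size of a decision tree for~$f$. The construction does not follow the Gale--Shapley algorithm step by step. We first prove an identity between formal sums of sets (Theorem~\ref{th:identity}), and then wire the instance, with cycles, in whatever way the identity dictates. The identity supplies one stable matching for each input, and the Rural Hospitals Theorem says that all others give the same answer. The identity also shows that $f$ has a catalytic comparator circuit with $4d$ literal inputs (Corollary~\ref{co:catalytic}).

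In Section~\ref{se:mimic} we fix $k$ agents of a strict instance and ask, for each subset of them that takes part, which of them get matched. We show that an instance of size $O(k4^k)$ can always reproduce these answers, and that $2^{\Omega(k)}$ bits are sometimes needed to store them in any form (Theorem~\ref{th:mimic}). These bounds are unconditional.

Sections~\ref{se:weak} and~\ref{se:free} deal with ties and free edges. We show that $3d$ ties of length two, or $3d$ free edges and a single tie, can carve out any subset of $\{0,1\}^d$ as the set of feasible choices. We deduce that the problems in Table~\ref{ta:results} are $\WK$-hard. So they have no polynomial kernels unless $\NP\subseteq\coNPpoly$, and no polynomial Turing kernels under the conjecture of Hermelin et al.~\cite{HKSWW15}.

\begin{table}
\centering
\begin{tabular}{|l|l|l|}
\hline
Matching sought & Parameter & $\WK$-hard even with\\ \hline
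perfect, weakly stable & total tie length & degree $\le 3$\\
perfect, weakly stable & total tie length & one edge missing\\
weakly stable, one forbidden edge & total tie length & complete lists\\ \hline
strongly or super-stable & free edges & degree $\le3$, one tie\\
perfect, stable & free edges & degree $\le3$, no ties\\
stable, one forbidden edge & free edges & degree $\le3$, no ties\\ \hline
\end{tabular}
\medskip
\caption{Our kernel lower bounds. All ties in the constructions have length two. Each problem is fixed-parameter tractable by the enumerations in~\cite{MS10,AIKMP13,CH20}.}
\label{ta:results}
\end{table}

\section{Preliminaries}
\label{se:prel}

\paragraph{Stability.}
An \emph{instance} is a simple bipartite graph $G=(U\cup W,E)$ of men $U$ and women $W$, with a weak order on the edges at each vertex. It is \emph{strict} if there are no ties. Lists are written from best to worst, and each vertex prefers any of its edges to being uncovered. An edge outside a matching $M$ \emph{weakly blocks} $M$ if both ends strictly prefer it to their situation in~$M$. It \emph{super-blocks} $M$ if both ends like it at least as much, and it \emph{strongly blocks} $M$ if moreover one end strictly prefers it. The three notions coincide in strict instances. Given a set $F$ of \emph{free} edges and a set $P$ of \emph{forbidden} edges, both empty by default, $M$ is weakly, super- or strongly stable if $M\cap P=\emptyset$ and all edges that block it in the respective sense lie in~$F$.

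The \emph{Rural Hospitals Theorem}~\cite{GS85} states that all stable matchings of a strict instance without free edges cover the same vertices.

\paragraph{Kernels.}
A \emph{polynomial kernel} maps an instance with parameter $k$ in polynomial time to an equivalent instance of size $k^{O(1)}$. A \emph{polynomial parameter transformation} is a polynomial-time reduction that increases the parameter at most polynomially. We use the following facts from~\cite{HKSWW15}, which build on~\cite{FS11}. The problem \textsc{clique}, asking whether a graph on $n$ vertices has a clique of size $q$, is $\WK$-complete under such transformations when the parameter is $q\log n$. No $\WK$-hard problem has a polynomial kernel unless $\NP\subseteq\coNPpoly$. It is conjectured there that none has a polynomial Turing kernel.

\paragraph{Networks.}
A \emph{network} consists of finitely many sources, sinks and gates. A source is a single out-port and a sink is a single in-port. A gate has two in-ports and two out-ports, the latter called \textsc{or} and \textsc{and}. The \emph{wires} form a bijection from the out-ports to the in-ports. Cycles are allowed.

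An \emph{input} assigns a bit to each source. A \emph{state} for this input assigns a bit to each wire, so that the wire leaving a source carries the bit of that source, and a gate that receives $a$ and $b$ sends $a\vee b$ from its \textsc{or} port and $a\wedge b$ from its \textsc{and} port. The next two lemmas are versions of facts from~\cite{Sub94,MS92,Fed92}. We prove them in the form that we need.

\begin{lemma}\label{le:state}
Every input has a state, and all its states deliver the same bit to each sink.
\end{lemma}

\begin{proof}
Recomputing every wire from the source or gate that it leaves is a monotone map on the bit assignments, and its fixed points are the states. Hence there is a least state. Summing $a+b=(a\vee b)+(a\wedge b)$ over all gates shows that in each state the sinks receive as many ones as the sources send. So no state exceeds the least state at a sink.\qed
\end{proof}

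We call this bit the \emph{value} of the sink. A network $\mathcal N$ is turned into a strict instance $\mathcal I(\mathcal N)$ as follows. Each out-port is a man, each in-port is a woman, and each wire is an edge. Sources and sinks have no other edge. A gate with in-ports $r_1,r_2$, \textsc{or} port $s_1$ and \textsc{and} port $s_2$ gets two more men $a_1,a_2$ and two more women $b_1,b_2$. The lists are as follows, where $*$ stands for the other end of the wire.
\[
\begin{array}{l@{\qquad\qquad}l}
a_1:\ r_1,\ b_1 & r_1:\ *,\ a_1\\
a_2:\ r_2,\ b_1,\ b_2 & r_2:\ *,\ a_2\\
s_1:\ b_1,\ * & b_1:\ a_1,\ a_2,\ s_1\\
s_2:\ b_2,\ * & b_2:\ a_2,\ s_2
\end{array}
\]
All degrees are at most three. Each wire is ranked last by its man and first by its woman.

\begin{lemma}\label{le:market}
Fix an input, and delete from $\mathcal I(\mathcal N)$ the sources with bit~$0$. In each stable matching of the resulting instance, the uncovered vertices are exactly the sinks of value~$0$.
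\end{lemma}

\begin{proof}
Take a state. Let $M$ consist of the wires that carry~$1$ and, for each gate, of the edges in the middle column below.
\[
\begin{array}{c@{\quad}|@{\quad}l@{\quad}|@{\quad}l}
\text{bits at }r_1,r_2 & \text{edges in }M & \text{edges that a man prefers to }M\\ \hline
0,0 & a_1r_1,\ a_2r_2,\ s_1b_1,\ s_2b_2 & \text{none}\\
1,0 & a_1b_1,\ a_2r_2,\ s_2b_2 & a_1r_1,\ s_1b_1\\
0,1 & a_1r_1,\ a_2b_1,\ s_2b_2 & a_2r_2,\ s_1b_1\\
1,1 & a_1b_1,\ a_2b_2 & a_1r_1,\ a_2r_2,\ a_2b_1,\ s_1b_1,\ s_2b_2
\end{array}
\]
Then $M$ is a matching that misses exactly the sinks of value~$0$. Each remaining source has his only edge. The woman of each edge in the last column has a better edge in~$M$. So $M$ is stable, and the Rural Hospitals Theorem finishes the proof.\qed
\end{proof}

\section{Strict preferences}
\label{se:strict}

In Lemma~\ref{le:wiring} we reduce the design of networks to identities between formal sums of sets. Theorem~\ref{th:identity} provides such an identity for every Boolean function, and our main result, Theorem~\ref{th:main}, follows from the two.

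Let $X$ be a finite set. We compute in the free abelian group with one generator $[A]$ for each $A\subseteq X$, including $A=\emptyset$. A \emph{gate term} is an element of the form
\[
\Delta(C,D)=[C]+[D]-[C\cup D]-[C\cap D].
\]
It is zero if one of $C$ and $D$ contains the other. This is the bookkeeping used for catalytic circuits in~\cite{RZ21}. The point of the next lemma is that in a network nobody has to supply the catalyst.

\begin{lemma}\label{le:wiring}
Suppose that $\sum_i[A_i]-\sum_j[B_j]$ is a sum of $g$ gate terms. Then there is a network with $g$ gates, one source for each $i$ and one sink for each $j$, with the following property. For every $x\in X$, if the sources with bit $1$ are those with $x\in A_i$, then the sinks of value $1$ are those with $x\in B_j$.
\end{lemma}

\begin{proof}
Let the gate terms be $\Delta(C_h,D_h)$ for $1\le h\le g$. The assumption reads
\[
\sum_i[A_i]+\sum_h\bigl([C_h\cup D_h]+[C_h\cap D_h]\bigr)=\sum_j[B_j]+\sum_h\bigl([C_h]+[D_h]\bigr).
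\]
Label source $i$ by $A_i$ and sink $j$ by $B_j$. At gate $h$, label the in-ports by $C_h$ and $D_h$, the \textsc{or} port by $C_h\cup D_h$, and the \textsc{and} port by $C_h\cap D_h$. The equation says that each set labels as many out-ports as in-ports. So we can choose the wires such that each joins two ports with the same label. Given $x$, put a $1$ on the wires whose label contains $x$ and a $0$ on the others. This is a state for the given input, and by Lemma~\ref{le:state} it determines the values of the sinks.\qed
\end{proof}

For pairwise disjoint sets $A,B,C$, we write
\[
\tri ABC=\Delta(A\cup C,B\cup C)=[A\cup C]+[B\cup C]-[A\cup B\cup C]-[C].
\]
This gate term is symmetric in $A$ and $B$, and it vanishes if one of them is empty. It is the formal counterpart of conditional mutual information (see~\cite{Stu05}), and it obeys the usual chain rule.

\begin{lemma}\label{le:chain}
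If $A_0,A_1,B_0,B_1,C$ are pairwise disjoint, then
\begin{align*}
\tri{A_0\cup A_1}{B_0\cup B_1}{C}={}&\tri{A_0}{B_0}{C}+\tri{A_1}{B_1}{C\cup A_0\cup B_0}\\
&+\tri{A_0}{B_1}{C\cup B_0}+\tri{A_1}{B_0}{C\cup A_0}.
\end{align*}
\end{lemma}

\begin{proof}
For $i,j\in\{0,1,2\}$ let $e_{i,j}=[C\cup\bigcup_{h<i}A_h\cup\bigcup_{h<j}B_h]$. The term on the right that starts with $A_i,B_j$ equals $e_{i+1,j}+e_{i,j+1}-e_{i+1,j+1}-e_{i,j}$. The four terms add up to $e_{2,0}+e_{0,2}-e_{2,2}-e_{0,0}$, which is the left side.\qed
\end{proof}

For the rest of the section, let $X=\{0,1\}^d$ with $d\ge1$, and let $H_i^b=\{x\in X: x_i=b\}$. In our decision trees no variable is queried twice on a path from the root. Every function on $X$ has such a tree with at most $2^d$ leaves.

\begin{theorem}\label{th:identity}
Let $f\colon X\to\{0,1\}$ have a decision tree with $L$ leaves, and let $Y=f^{-1}(1)$ and $Z=f^{-1}(0)$. Then
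\begin{equation}\label{eq:main}
2\sum_{i=1}^d\bigl([H_i^0]+[H_i^1]\bigr)-[Y]-[Z]-(2d-1)\bigl([X]+[\emptyset]\bigr)
\end{equation}
is a sum of at most $16L+2d$ gate terms.
\end{theorem}

\begin{proof}
For a node $v$ of the tree, let $K_v$ be the set of points of $X$ that reach~$v$. If $v$ queries $x_i$, then its left child $v0$ and its right child $v1$ have $K_{vb}=K_v\cap H_i^b$. Let $C_v$ be the set of points that end in a leaf to the left of the subtree of~$v$. Thus $C_{\mathrm{root}}=\emptyset$, $C_{v0}=C_v$ and $C_{v1}=C_v\cup K_{v0}$. Define
\[
\Phi_v=\tri{Y\cap K_v}{Z\cap K_v}{C_v},\quad
\Psi_v=\tri{K_{v0}}{K_{v1}}{C_v},\quad
\Lambda_i=\tri{H_i^0}{H_i^1}{\emptyset},
\]
where $\Psi_v$ is defined for inner nodes only. Expression~\eqref{eq:main} equals
\[
2\sum_i\Lambda_i-\Phi_{\mathrm{root}}
=\Bigl(2\sum_v\Psi_v-\Phi_{\mathrm{root}}\Bigr)+2\Bigl(\sum_i\Lambda_i-\sum_v\Psi_v\Bigr).
\]
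We treat the two brackets in turn.

\medskip\noindent
\textbf{Claim 1:} $2\sum_v\Psi_v-\Phi_{\mathrm{root}}$ is a sum of $6(L-1)$ gate terms.

\smallskip
Fix an inner node $v$, and write $Y_b=Y\cap K_{vb}$ and $Z_b=Z\cap K_{vb}$. We apply Lemma~\ref{le:chain} three times, always with $C=C_v$. The choice $(A_0,A_1,B_0,B_1)=(Y_0,Y_1,Z_0,Z_1)$ gives $\Phi_v=\Phi_{v0}+\Phi_{v1}+\alpha_v+\beta_v$, where
\[
\alpha_v=\tri{Y_0}{Z_1}{C_v\cup Z_0},\qquad \beta_v=\tri{Y_1}{Z_0}{C_v\cup Y_0}.
\]
The choice $(Z_0,Y_0,Z_1,Y_1)$ splits $\Psi_v$ into four gate terms, of which the last is~$\alpha_v$. The choice $(Y_0,Z_0,Y_1,Z_1)$ splits $\Psi_v$ into four gate terms, of which the last is~$\beta_v$. Hence $2\Psi_v-\alpha_v-\beta_v$ is a sum of six gate terms.

If $v$ is a leaf, then $f$ is constant on $K_v$, and so $\Phi_v=0$. It follows that $\Phi_{\mathrm{root}}=\sum_v(\alpha_v+\beta_v)$, summed over the $L-1$ inner nodes. This proves the claim.

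\medskip\noindent
\textbf{Claim 2:} If $v_1,\dots,v_p$ are the nodes that query $x_i$, then $\Lambda_i-\sum_{h=1}^p\Psi_{v_h}$ is a sum of $5p+1$ gate terms.

\smallskip
None of these nodes is an ancestor of another. Number them from left to right, so that $C_{v_h}\cup K_{v_h}\subseteq C_{v_{h+1}}$. We can then partition $X$ into possibly empty sets $X_1,\dots,X_{2p+1}$ with $X_{2h}=K_{v_h}$ and $X_{<2h}=C_{v_h}$ for all~$h$. Here $X_{<j}$ is the union of the parts before $X_j$, and $X_{\ge j}$ is its complement. Put
\[
\Gamma_j=\tri{H_i^0\cap X_j}{H_i^1\cap X_j}{X_{<j}},\qquad
R_j=\tri{H_i^0\cap X_{\ge j}}{H_i^1\cap X_{\ge j}}{X_{<j}}.
\]
Then $R_1=\Lambda_i$, $R_{2p+1}=\Gamma_{2p+1}$ and $\Gamma_{2h}=\Psi_{v_h}$. For $j\le 2p$, apply Lemma~\ref{le:chain} to $R_j$ with $A_0=H_i^0\cap X_j$ and $B_0=H_i^1\cap X_j$. Since $A_0\cup B_0=X_j$, it shows that $R_j$ is the sum of $\Gamma_j$, $R_{j+1}$ and two more gate terms. So $\Lambda_i$ is the sum of all $\Gamma_j$ and of $4p$ more gate terms. Removing the $\Gamma_j$ with even index leaves $5p+1$ gate terms, as claimed.

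\medskip
The numbers $p$ of the $d$ variables add up to $L-1$. In total, \eqref{eq:main} is a sum of $6(L-1)+2\bigl(5(L-1)+d\bigr)\le16L+2d$ gate terms.\qed
\end{proof}

Apply Lemma~\ref{le:wiring} to~\eqref{eq:main}, and call the resulting network $\mathcal N_f$. It has two sources for each of the $2d$ literals. When they send the values of their literals at a point $x$, one sink has value $f(x)$, one has value $1-f(x)$, a fixed set of $2d-1$ sinks have value $1$, and the other $2d-1$ sinks have value~$0$. All sets in the proof are explicit subsets of $X$, so $\mathcal N_f$ can be computed from the truth table of $f$ in time polynomial in~$2^d$.

\begin{theorem}\label{th:main}
Let $f\colon\{0,1\}^d\to\{0,1\}$ have a decision tree with $L$ leaves. There is a strict instance with $O(L+d)$ vertices and maximum degree at most three, with a woman $z$ and with $4d$ distinct men, two for each literal, such that the following holds for all $x\in\{0,1\}^d$. If the men of the literals that are false at $x$ are deleted, then the stable matchings cover $z$ if and only if $f(x)=1$.
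\end{theorem}

\begin{proof}
Take $\mathcal I(\mathcal N_f)$, let $z$ be the sink that delivers $f(x)$, and apply Lemma~\ref{le:market}.\qed
\end{proof}

A submodular function $\mu$ on the subsets of $X$, extended linearly, is nonnegative on gate terms. If $\mu\ge0$ and $\mu(H_i^b)\le1$ for all $i$ and $b$, then Theorem~\ref{th:identity} gives $\mu(Y)\le4d$, which is Razborov's bound~\cite{Raz92}. That bound would also follow from a decomposition of~\eqref{eq:main} with nonnegative fractional coefficients. For Lemma~\ref{le:wiring}, and for the next statement, the coefficients must be integers.

A \emph{catalytic comparator circuit}~\cite{RZ21} for $f$ is an acyclic network whose sources send literals and some further Boolean functions, the catalysts. Its sinks must deliver $f$ and, in addition, each catalyst as often as it was sent. Only the literal inputs are charged.

\begin{corollary}\label{co:catalytic}
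Every Boolean function of $d$ variables has a catalytic comparator circuit with $4d$ literal inputs and $O(2^d)$ catalysts.
\end{corollary}

\begin{proof}
Write~\eqref{eq:main} as $\sum_h\Delta(C_h,D_h)$, and identify sets with their indicator functions. Take all sets $C_h\cup D_h$ and $C_h\cap D_h$ as catalysts. Together with the $4d$ literals they form the same multiset as all the $C_h$ and $D_h$ together with $Y$, $Z$ and $4d-2$ constants. One gate on each pair $C_h,D_h$ returns the catalysts, and $Y$ is left over.\qed
\end{proof}

\section{Mimicking markets}
\label{se:mimic}

Theorem~\ref{th:main} shows that a large instance can behave in very many ways towards a few of its agents. In this section we determine, up to the constant in the exponent, how large an instance has to be to exhibit any possible behavior.

\begin{definition}
A \emph{market} is a strict instance $\mathcal I$ with a set $T$ of vertices, called \emph{terminals}, which may lie on both sides. For $S\subseteq T$, let $\mathcal I_S$ arise by deleting $T\setminus S$. The \emph{response} of the market maps each $S\subseteq T$ to the set of terminals covered by the stable matchings of $\mathcal I_S$. A market \emph{mimics} another one if it has the same terminal men, the same terminal women and the same response.
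\end{definition}

\begin{theorem}\label{th:mimic}
Let $k\ge5$.
\begin{enumerate}
\item Every market with $k$ terminals is mimicked by a market with $O(k4^k)$ vertices and maximum degree at most three.
\item Any encoding of the responses of markets with $k$ terminals uses at least $2^{\lfloor(k-1)/4\rfloor}$ bits in the worst case, and some of these markets are mimicked only by markets with $\Omega(2^{k/4}/k)$ edges. Both bounds hold already for markets of maximum degree at most three.
\end{enumerate}
\end{theorem}

\begin{proof}
We start with the second part. Let $d=\lfloor(k-1)/4\rfloor$. In Theorem~\ref{th:main}, declare $z$ and the $4d$ men to be terminals, and add isolated terminals until there are~$k$. The $2^{2^d}$ functions $f$ give pairwise different responses, so one of them needs at least $2^d$ bits. A market with $m$ edges, without its isolated non-terminals, encodes its own response in $O((m+k)\log(m+k))$ bits. The bound on the number of edges follows.

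For the first part, we derive an identity from the market, show that it has few nonzero terms, and build a new market from it.

\paragraph{The identity.}
Let $X$ be the set of all subsets of $T$, and fix a stable matching $M_S$ of $\mathcal I_S$ for each $S\in X$. For a man $u$, a woman $w$, and $j$ between $0$ and the respective degree, define
\begin{align*}
V_u^j&=\{S: u\text{ is in }\mathcal I_S\text{ and none of his first $j$ edges is in }M_S\},\\
V_w^j&=\{S: w\text{ is not in }\mathcal I_S\text{ or one of her first $j$ edges is in }M_S\}.
\end{align*}
Positions refer to the lists in~$\mathcal I$. For each vertex $v$ let $A_v=V_v^0$ and $B_v=V_v^{\deg v}$. Suppose that $e=uw$ is the $i$th edge of $u$ and the $j$th edge of $w$, and put $C_e=V_u^{i-1}$ and $D_e=V_w^{j-1}$. Then $S\in C_e\setminus D_e$ means that $u$ and $w$ are both present and neither has an edge in $M_S$ that is better than~$e$. By stability, this holds if and only if $e\in M_S$. Hence $V_u^i=C_e\cap D_e$ and $V_w^j=C_e\cup D_e$. Summing over the edges, we get
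\begin{equation}\label{eq:market}
\sum_v\bigl([A_v]-[B_v]\bigr)=\sum_e\Delta(C_e,D_e).
\end{equation}
Note that $A_v\in\{\emptyset,X\}$ if $v$ is not a terminal.

\medskip\noindent
\textbf{Claim:} The number $g$ of nonzero terms on the right of~\eqref{eq:market} is at most $k4^k$.

\smallskip
For $S,S'\in X$, let $\lambda$ be the linear map with $\lambda([A])=1$ if $S\in A$ and $S'\notin A$, and $\lambda([A])=0$ otherwise. This is the cut function of a single arc, so it is submodular, and $\lambda(\Delta(C,D))\ge0$ for all $C$ and~$D$. Moreover, $\lambda(\Delta(C,D))=1$ if $S\in C\setminus D$ and $S'\in D\setminus C$. On the left side of~\eqref{eq:market}, $\lambda$ is at most $k$, since $\lambda([\emptyset])=\lambda([X])=0$. So at most $k$ edges $e$ have $S\in C_e\setminus D_e$ and $S'\in D_e\setminus C_e$. Each edge with a nonzero term has this property for one of the $4^k$ pairs $(S,S')$, which proves the claim.

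\paragraph{Construction.}
By~\eqref{eq:market}, the coefficients of $\sum_{v\notin T}([A_v]-[B_v])$ have absolute values adding up to at most $4g+2k$. After canceling equal sets, this sum thus has $O(g+k)$ summands, and the positive ones are $[\emptyset]$ or $[X]$. Lemma~\ref{le:wiring} now gives a network $\mathcal N$ of size $O(g+k)$. It has a source $s_t$ labeled $A_t$ and a sink $r_t$ labeled $B_t$ for each terminal $t$, and its other sources are constant. We may assume that no wire joins a source directly to a sink. Indeed, such a wire can be led through a new gate, leaving it at the \textsc{or} port, while the other two ports are wired to a new constant-$0$ source and a new sink.

Delete the constant-$0$ sources from $\mathcal I(\mathcal N)$. For each $t\in T$, add the vertex $t$ and two edges, with the following lists.
\[
\begin{array}{l@{\qquad}l@{\qquad}l@{\qquad}l}
\text{if $t$ is a man:} & t:\ r_t & s_t:\ r_t,\ * & r_t:\ *,\ t,\ s_t\\
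\text{if $t$ is a woman:} & t:\ s_t & s_t:\ r_t,\ t,\ * & r_t:\ *,\ s_t
\end{array}
\]
This market $\mathcal I'$ has the required size and degree.

Fix $S\in X$, and let $M$ be the matching from the proof of Lemma~\ref{le:market} for the input that belongs to~$S$. It covers $s_t$ exactly if $S\in A_t$, and $r_t$ exactly if $S\in B_t$. We extend it to a stable matching of $\mathcal I'_S$. As before, no man of a gate and no constant source is on a blocking edge, so only the men among $s_t$ and $t$ need to be checked.
\begin{enumerate}
\item $S\notin A_t$ and $S\notin B_t$. Then $t$ is an absent man, or a present woman missed by~$M_S$. Add $s_tr_t$, which is the first choice of~$s_t$.
\item $S\in A_t$ and $S\in B_t$. Then $t$ is an absent woman, or a present man missed by~$M_S$. Add nothing. A blocking edge would contain $r_t$, but she has her first choice.
\item $S\in A_t$ and $S\notin B_t$. Then $t$ is a man covered by~$M_S$. Add $tr_t$. The woman $r_t$ prefers $t$ to~$s_t$.
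\item $S\notin A_t$ and $S\in B_t$. Then $t$ is a woman covered by~$M_S$. Add $s_tt$. The only woman whom $s_t$ prefers is $r_t$, and she has her first choice.
\end{enumerate}
The result is stable and covers the same terminals as~$M_S$. So $\mathcal I'$ mimics~$\mathcal I$.\qed
\end{proof}

\section{Weak stability}
\label{se:weak}

We now let ties make the choices that were so far made by deleting men. Lemma~\ref{le:switch} contains the construction, which we reuse in Section~\ref{se:free}. The results for weak stability are Theorem~\ref{th:weak} and Corollary~\ref{co:dense}.

A \emph{constraint system} consists of Boolean variables $x_1,\dots,x_\ell$ and constraints $f_1,\dots,f_p$. Constraint $f_j$ is a Boolean function of $d_j\ge1$ of the variables, given by its truth table, and each variable occurs in some constraint. To a variable that occurs in $c$ constraints we assign $2c+1$ \emph{switches}. Their total number is
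\[
k=\ell+2\sum_{j=1}^p d_j.
\]
A setting $y\in\{0,1\}^k$ of the switches is \emph{good} if the switches of each variable agree, and the resulting assignment satisfies all constraints.

\begin{lemma}\label{le:switch}
Given a constraint system, one can construct in polynomial time a strict instance $\mathcal J$ with equally many men and women and maximum degree at most three, with a woman $z$ of degree one and men $t_1,\dots,t_k$, such that:
\begin{enumerate}
\item Each $t_i$ has exactly two neighbors $w_i^0$ and $w_i^1$, and both rank him first.
\item Let $\mathcal J_y$ arise by keeping only the edge $t_iw_i^{y_i}$ at each~$t_i$. If $y$ is good, then the stable matchings of $\mathcal J_y$ are perfect. Otherwise they do not cover~$z$.
\end{enumerate}
\end{lemma}

\begin{proof}
A \emph{chain} on wires $e_0,\dots,e_h$ consists of $h$ gates. The first receives $e_0$ and $e_1$, and for $j\ge2$ the $j$th receives $e_j$ and the \textsc{and} output of its predecessor. What leaves the chain is the conjunction of all $e_j$, and $h$ \emph{side outputs} from the \textsc{or} ports. If all $e_j$ carry the same bit, so do all side outputs.

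\paragraph{Construction.}
We build a network $\mathcal N$ in three stages. For each switch $i$ it has two sources, which send $y_i$ and $1-y_i$.
\begin{enumerate}
\item For a variable with $2c+1$ switches, put one chain on its sources that send $y_i$ and one on those that send $1-y_i$. Feed the two conjunctions into one more gate. Its \textsc{and} output, which is always $0$, goes to a sink. Its \textsc{or} output is a \emph{check wire}. It carries $1$ exactly if the switches of the variable agree, and in this case the side outputs are $2c$ copies of each of its two literals.
\item For each constraint $f_j$, take the network $\mathcal N_{f_j}$ from Section~\ref{se:strict}, and replace its sources by side outputs of stage~1, two for each literal. This uses every side output once. Remove the sink that delivers $f_j$, and call the wire that entered it a check wire.
\item Put a chain on the $\ell+p$ check wires. Its conjunction goes to the sink $z$, and its side outputs go to further sinks.
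\end{enumerate}
A state of $\mathcal N$ restricts to a state of each $\mathcal N_{f_j}$. So if the switches of every variable agree, then the check wires of stage~2 carry the values of the constraints. If they do not, then a check wire of stage~1 carries~$0$. Hence $z$ has value $1$ if and only if $y$ is good.

Call a sink \emph{positive} if it belongs to stage~3 or is one of the $2d_j-1$ constant-$1$ sinks of some $\mathcal N_{f_j}$, and \emph{negative} otherwise. There are $\ell+p+\sum_j(2d_j-1)=k$ positive sinks. For good $y$, all positive sinks have value $1$ and all negative sinks have value~$0$.

To obtain $\mathcal J$ from $\mathcal I(\mathcal N)$, delete the negative sinks and merge the two sources of switch $i$ into one man~$t_i$. His first choice $w_i^1$ is the neighbor of the source that sends $y_i$, and his second choice $w_i^0$ is the neighbor of the other source. Each side has $k$ vertices in addition to four per gate, and the first property holds.

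The instance $\mathcal J_y$ is the instance of Lemma~\ref{le:market} without the negative sinks. Deleting a sink, together with her edge, keeps a matching stable. This is because her only neighbor ranks her last, so losing her does not make any further edge attractive to him. If $y$ is good, we thus get a perfect stable matching of~$\mathcal J_y$. Otherwise we get one that misses~$z$. The Rural Hospitals Theorem gives the second property.\qed
\end{proof}

The number of switches depends only on the arities of the constraints, and not on the lengths of their truth tables. This is what the next lemma exploits.

\begin{lemma}\label{le:clique}
Satisfiability of constraint systems, parameterized by the number $k$ of switches, is $\WK$-hard.
\end{lemma}

\begin{proof}
Take an instance of \textsc{clique} with $n$ vertices and clique size $q$, where $2\le q\le n$. Name the vertices by distinct strings of $b=\lceil\log_2n\rceil$ bits. Use $q$ blocks of $b$ variables. For each pair of blocks, add the constraint that they name two adjacent vertices. Its truth table has $4^b\le4n^2$ entries. The system is satisfiable if and only if the clique exists, and $k=qb+4b\binom q2\le2q^2b$ is polynomial in $q\log n$.\qed
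\end{proof}

\begin{pr}\textsc{perfect-smti}\\
\inp An instance whose lists may contain ties.\\
\para The total length of the ties.\\
\ques Is some weakly stable matching perfect?
\end{pr}

Given edges $e_1,\dots,e_d$, the \emph{trace} of a matching is the vector in $\{0,1\}^d$ that records which of them it contains.

\begin{theorem}\label{th:weak}
The following hold for instances of maximum degree at most three in which each tie has length two and is the whole list of a man.
\begin{enumerate}
\item For each $Y\subseteq\{0,1\}^d$ there is such an instance with $3d$ ties, $O(2^d)$ vertices and $d$ designated edges, whose perfect weakly stable matchings have exactly the vectors in $Y$ as their traces.
\item \textsc{perfect-smti} is $\WK$-hard on such instances. In particular, it has no polynomial kernel unless $\NP\subseteq\coNPpoly$.
\end{enumerate}
\end{theorem}

\begin{proof}
Given a constraint system, take the instance $\mathcal J$ from Lemma~\ref{le:switch} and let each $t_i$ be indifferent between his two neighbors.

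\medskip\noindent
\textbf{Claim:} A matching $M$ is weakly stable if and only if it is a stable matching of $\mathcal J_y$ for some~$y$.

\smallskip
($\Rightarrow$) Each $t_i$ is covered, since otherwise $t_iw_i^0$ blocks. So $M$ is a matching of some $\mathcal J_y$. An edge that blocks it there also weakly blocks it in the whole instance.

($\Leftarrow$) In $\mathcal J_y$, the edge $t_iw_i^{y_i}$ is the first choice of both ends, so it is in~$M$. The other edge of $t_i$ does not weakly block, because he is indifferent. All remaining edges belong to $\mathcal J_y$ and do not block there.

\medskip
By the claim and Lemma~\ref{le:switch}, the settings $y$ chosen by perfect weakly stable matchings are exactly the good ones. The ties have total length $2k$, so the second part follows from Lemma~\ref{le:clique}. For the first part, use the indicator function of $Y$ as the only constraint. Then $k=3d$, and the instance has $O(2^d)$ vertices. Designate the edge $t_iw_i^1$ of one switch $i$ of each variable.\qed
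\end{proof}

Cseh and Heeger~\cite{CH20} consider two dense problems. In \textsc{smt-forbidden-1}, the graph is complete bipartite, and a weakly stable matching has to avoid one forbidden edge. In \textsc{max-smti-dense}, the graph is complete bipartite minus one edge, and a perfect weakly stable matching is sought.

\begin{corollary}\label{co:dense}
\textsc{smt-forbidden-1} and \textsc{max-smti-dense} are $\WK$-hard when parameterized by the total length of the ties.
\end{corollary}

\begin{proof}
The proofs of~\cite[Theorems 1 and 2]{CH20} reduce \textsc{perfect-smti} with equally many men and women to both problems in polynomial time. They add four vertices and append new entries to the lists. All new entries can be ordered strictly, so the ties stay as they are. The instances in the proof of Theorem~\ref{th:weak} have equally many men and women.\qed
\end{proof}

\section{Strong and super-stability}
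\label{se:free}

A free edge can operate a switch just as a tie does. This gives Proposition~\ref{pr:strict} for strict lists and, with one tie added, Theorem~\ref{th:free} for strong and super-stability.

\begin{pr}\textsc{ssmti-free}\\
\inp An instance whose lists may contain ties, and a set $F$ of free edges.\\
\para $|F|$.\\
\ques Is there a strongly stable (in the second variant: super-stable) matching?
\end{pr}

Throughout the section, $\mathcal J$ is the instance from Lemma~\ref{le:switch}, in which $t_i$ prefers $w_i^1$ to $w_i^0$, and $F=\{t_iw_i^1:1\le i\le k\}$.

\begin{lemma}\label{le:free}
A matching $M$ is stable in $\mathcal J$ with free edges $F$ if and only if it is a stable matching of $\mathcal J_y$ for some~$y$.
\end{lemma}

\begin{proof}
($\Rightarrow$) Each $t_i$ is covered, since otherwise the non-free edge $t_iw_i^0$ blocks. So $M$ is a matching of some $\mathcal J_y$. No edge of $\mathcal J_y$ outside $M$ is free, and hence none blocks.

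($\Leftarrow$) As before, $t_iw_i^{y_i}\in M$ for all~$i$. If $y_i=1$, then $t_i$ has his first choice. If $y_i=0$, then his other edge is free. All remaining edges belong to $\mathcal J_y$ and do not block there.\qed
\end{proof}

\begin{proposition}\label{pr:strict}
For strict instances of maximum degree at most three with free edges, the following questions are $\WK$-hard when parameterized by $|F|$: is some stable matching perfect, and does some stable matching avoid a single forbidden edge?
\end{proposition}

\begin{proof}
By Lemmas~\ref{le:switch} and~\ref{le:free}, the following are equivalent: the constraint system is satisfiable, some stable matching of $\mathcal J$ with free edges $F$ is perfect, and some such matching covers~$z$. With Lemma~\ref{le:clique}, this settles the first question. For the second, add a man $u$ whose only neighbor is $z$, let her rank him last, and forbid~$uz$. This edge blocks a matching of $\mathcal J$ if and only if the matching misses~$z$.\qed
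\end{proof}

\begin{theorem}\label{th:free}
The following hold for both strong and super-stability, and for instances of maximum degree at most three with a single tie, which has length two.
\begin{enumerate}
\item For each $Y\subseteq\{0,1\}^d$ there is such an instance with $3d$ free edges and $O(2^d)$ vertices, whose stable matchings have exactly the vectors in $Y$ as their traces on $d$ of the free edges.
\item \textsc{ssmti-free} is $\WK$-hard on such instances. In particular, it has no polynomial kernel unless $\NP\subseteq\coNPpoly$.
\end{enumerate}
\end{theorem}

\begin{proof}
Add to $\mathcal J$ two men $u_1$ and $u_2$ whose only neighbor is~$z$. She ranks them in a tie, after her neighbor in~$\mathcal J$. The set of free edges is~$F$.

\medskip\noindent
\textbf{Claim:} A matching $M$ is strongly stable if and only if it is a stable matching of $\mathcal J_y$ for some good~$y$. In this case it is also super-stable.

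\smallskip
($\Rightarrow$) Suppose that $z$ is not matched within~$\mathcal J$. At least one $u_j$ is uncovered, and $z$ likes him at least as much as her situation in~$M$. So the non-free edge $u_jz$ strongly blocks, a contradiction. Thus $M$ is a matching of $\mathcal J$ that covers $z$, and it is stable there with free edges~$F$. By Lemma~\ref{le:free} it is stable in some $\mathcal J_y$, and by Lemma~\ref{le:switch} this $y$ is good.

($\Leftarrow$) By Lemma~\ref{le:switch}, $z$ has her first choice, so no edge $u_jz$ super-blocks. No other edge is part of a tie. So any other super-blocking edge blocks $M$ in $\mathcal J$, and it is free by Lemma~\ref{le:free}. Hence $M$ is super-stable, and therefore strongly stable.

\medskip
Super-stable matchings are strongly stable, so both notions give the same matchings here, and the settings that they choose are exactly the good ones. Since $|F|=k$, both parts follow as in the proof of Theorem~\ref{th:weak}.\qed
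\end{proof}

\section{Conclusion}

We have shown that a strict stable marriage instance can evaluate any Boolean function from two copies of each literal. This gives exponential bounds for mimicking markets and, unless $\NP\subseteq\coNPpoly$, rules out polynomial kernels in the number of free edges and in the total length of the ties.

Several questions remain. We do not know whether one man per literal is enough in Theorem~\ref{th:main}; the factor two comes from paying for $\alpha_v$ and $\beta_v$ separately. The exponent in Theorem~\ref{th:mimic} lies between $k/4$ and $2k$, up to lower-order terms, and its exact value is open. Finally, our instances are small when the function has a small decision tree. If polynomially many ties in the number of variables, and size polynomial in the formula, were also enough for every formula in conjunctive normal form, then an efficient construction would place our problems higher in the hierarchy of~\cite{HKSWW15}.

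\begin{thebibliography}{99}

\bibitem{AGRSZ18}
D.~Adil, S.~Gupta, S.~Roy, S.~Saurabh, and M.~Zehavi.
\newblock Parameterized algorithms for stable matching with ties and incomplete lists.
\newblock {\em Theoretical Computer Science}, 723:1--10, 2018.

\bibitem{AIKMP13}
G.~Askalidis, N.~Immorlica, A.~Kwanashie, D.~F. Manlove, and E.~Pountourakis.
\newblock Socially stable matchings in the {H}ospitals/{R}esidents problem.
\newblock In {\em Proceedings of WADS 2013}, volume 8037 of {\em LNCS}, pages 85--96, 2013.

\bibitem{AKLT15}
S.~Assadi, S.~Khanna, Y.~Li, and V.~Tannen.
\newblock Dynamic sketching for graph optimization problems with applications to cut-preserving sketches.
\newblock In {\em Proceedings of FSTTCS 2015}. arXiv:1510.03252.

\bibitem{BHKN22}
R.~Bredereck, K.~Heeger, D.~Knop, and R.~Niedermeier.
\newblock Parameterized complexity of stable roommates with ties and incomplete lists through the lens of graph parameters.
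\newblock {\em Information and Computation}, 289:104943, 2022.

\bibitem{CFL14}
S.~A. Cook, Y.~Filmus, and D.~T.~M. L\^e.
\newblock The complexity of the comparator circuit value problem.
\newblock {\em ACM Transactions on Computation Theory}, 6(4), 2014.

\bibitem{CH20}
\'A.~Cseh and K.~Heeger.
\newblock The stable marriage problem with ties and restricted edges.
\newblock {\em Discrete Optimization}, 36:100571, 2020. Theorem numbers refer to the arXiv version of July 2019.

\bibitem{Fed92}
T.~Feder.
\newblock A new fixed point approach for stable networks and stable marriages.
\newblock {\em Journal of Computer and System Sciences}, 45(2):233--284, 1992.

\bibitem{FS11}
L.~Fortnow and R.~Santhanam.
\newblock Infeasibility of instance compression and succinct {PCP}s for {NP}.
\newblock {\em Journal of Computer and System Sciences}, 77(1):91--106, 2011.

\bibitem{GR20}
A.~G\'al and R.~Robere.
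\newblock Lower bounds for (non-monotone) comparator circuits.
\newblock In {\em Proceedings of ITCS 2020}.

\bibitem{GS62}
D.~Gale and L.~S. Shapley.
\newblock College admissions and the stability of marriage.
\newblock {\em American Mathematical Monthly}, 69:9--15, 1962.

\bibitem{GS85}
D.~Gale and M.~Sotomayor.
\newblock Some remarks on the stable matching problem.
\newblock {\em Discrete Applied Mathematics}, 11:223--232, 1985.

\bibitem{HKNR98}
T.~Hagerup, J.~Katajainen, N.~Nishimura, and P.~Ragde.
\newblock Characterizing multiterminal flow networks and computing flows in networks of small treewidth.
\newblock {\em Journal of Computer and System Sciences}, 57(3):366--375, 1998.

\bibitem{HKSWW15}
D.~Hermelin, S.~Kratsch, K.~So{\l}tys, M.~Wahlstr\"om, and X.~Wu.
\newblock A completeness theory for polynomial ({T}uring) kernelization.
\newblock {\em Algorithmica}, 71(3):702--730, 2015. Preliminary version: arXiv:1110.0976.

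\bibitem{Irv94}
R.~W. Irving.
\newblock Stable marriage and indifference.
\newblock {\em Discrete Applied Mathematics}, 48:261--272, 1994.

\bibitem{MIIMM02}
D.~F. Manlove, R.~W. Irving, K.~Iwama, S.~Miyazaki, and Y.~Morita.
\newblock Hard variants of stable marriage.
\newblock {\em Theoretical Computer Science}, 276:261--279, 2002.

\bibitem{MS10}
D.~Marx and I.~Schlotter.
\newblock Parameterized complexity and local search approaches for the stable marriage problem with ties.
\newblock {\em Algorithmica}, 58(1):170--187, 2010.

\bibitem{MS92}
E.~W. Mayr and A.~Subramanian.
\newblock The complexity of circuit value and network stability.
\newblock {\em Journal of Computer and System Sciences}, 44(2):302--323, 1992.

\bibitem{MT26}
S.~Miyazaki and S.~Tamaki.
\newblock A single-exponential time algorithm for the maximum-cardinality weakly stable matching problem with ties and incomplete lists.
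\newblock arXiv:2610.39764, 2026.

\bibitem{Pot17}
A.~Potechin.
\newblock A note on amortized branching program complexity.
\newblock In {\em Proceedings of CCC 2017}.

\bibitem{Raz92}
A.~A. Razborov.
\newblock On submodular complexity measures.
\newblock In {\em Boolean Function Complexity}, volume 169 of {\em London Mathematical Society Lecture Note Series}, pages 76--83. Cambridge University Press, 1992.

\bibitem{RZ21}
R.~Robere and J.~Zuiddam.
\newblock Amortized circuit complexity, formal complexity measures, and catalytic algorithms.
\newblock In {\em Proceedings of FOCS 2021}, pages 759--769. Full version: ECCC TR21-035.

\bibitem{Stu05}
M.~Studen\'y.
\newblock {\em Probabilistic Conditional Independence Structures}.
\newblock Springer, 2005.

\bibitem{Sub94}
A.~Subramanian.
\newblock A new approach to stable matching problems.
\newblock {\em SIAM Journal on Computing}, 23(4):671--700, 1994.

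\end{thebibliography}
\end{document}
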